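# Variance Reduction in Convex Order with $o(N)$ Extra Base Samples: A $\sqrt{NK}$ Threshold and a Concentration Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample average approximation (SAA) maximizes an acquisition function over fixed base samples. Its errors are suprema, which variance comparisons do not control. We ask how many nodes must be added to an $N$-point Monte-Carlo (MC) sample to remove its error on $K$ given functions without increasing any convex risk.

For i.i.d. samples and $K\le N$, we find a threshold at $\sqrt{NK}$ expected extra nodes. Well below it, every atomless law has $K$ functions whose total error cannot be appreciably reduced. A logarithmic factor above it, any $K$ integrable functions can be integrated exactly by a positive rule that is a conditional expectation of the empirical measure. For square-integrable functions, an explicit Gibbs sampler reaches any polynomial accuracy with polynomially many one-dimensional draws.

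For arbitrarily dependent samples with distinct points, we show that $o(N)$ extra nodes can suppress the error of every square-integrable statistic if and only if the sample satisfies a weak concentration property. For Gaussian base samples of fixed dimension, we obtain SAA schemes with $(1+o(1))N$ expected nodes that retain every convex guarantee of $N$-sample MC and converge faster on standard acquisition functions.

## 1 Introduction

Many acquisition functions in Bayesian optimization (BO) are expectations with no closed form. BoTorch [1] optimizes them by drawing base samples once and maximizing the resulting deterministic average. Its default base samples come from randomized quasi-Monte Carlo (RQMC).

This choice has a theoretical cost. Guarantees for i.i.d. samples must be proved again for RQMC, and even consistency needed a new strong law [2]. Balandat et al. left the improvement in convergence rates uncharacterized. The obstacle is that an optimizer seeks out the largest of many errors, so making each error less variable need not help.

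We study rules for which nothing has to be proved again: conditional expectations of the empirical measure of the original sample. By Jensen's inequality, such a rule is at least as good as that sample for every convex risk. The issue is its size. A rule with a constant multiple of $N$ nodes may lose to plain MC at equal cost, so the comparison is decisive only if the number of extra nodes is $o(N)$. Our contributions are:

- A threshold theorem for i.i.d. samples. Exactness on $K\le N$ functions costs $O(\sqrt{NK}\log (2N))$ extra nodes on average, with no assumption beyond integrability. In the worst case, order $\sqrt{NK}$ is needed even to halve the error.
- A bound for arbitrary dependent samples, including Markov chains, and a characterization of when $o(N)$ extra nodes suffice.
- An explicit sampler for the i.i.d. case, whose comparison with MC is exact after any number of steps.
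- Faster SAA rates for parallel expected improvement, its noisy variant, parallel UCB and the one-shot Knowledge Gradient.

Section 2 reviews earlier work and Section 3 defines the comparison. Section 4 states the main results, and Section 5 gives the sampler and the application to BO. Proofs are in the appendix.

## 2 Background and Related Work

**Comparisons with MC.** Scrambled nets have variance at most a dimension-dependent multiple of the MC variance [3]. Their strong law [2] yields consistency of SAA [1, 4]. Stratification never increases variance, but Goldstein, Rinott and Scarsini [5] show that it can increase other convex risks. They prove convex-order comparisons under monotonicity or censoring assumptions.

**Discrepancy methods.** Bansal and Jiang [6] combine the mean square guarantees of MC and quasi-MC up to logarithmic factors. Ezeunala, Jha and Jiang [7] match their integration bound using $(1+\varepsilon)N$ samples, building on online thinning [8]. Smirnov and Vershynin [9] show that small changes to a random sample can greatly reduce its discrepancy. Van Handel [10] proves that subgaussian vectors are dominated in convex order by a constant multiple of a Gaussian vector, and Ercan [11] studies vector balancing in convex order.

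**Exact positive rules.** The Richter–Tchakaloff theorem gives a positive rule with $K+1$ nodes that is exact on $K$ functions and the constants. Random versions with error bounds appear in [12, 13, 14]. Control variates give fast randomized rates with signed weights [15].

We know of no published rule that combines exactness on an arbitrary space, domination of every convex risk by that of MC, and $N+o(N)$ nodes.

**Borrowed ideas.** Our proofs use Poisson races [16], Gibbs moves along a group action [17], the fact that a score has mean zero [18], PAC-Bayesian smoothing [19], and the variance bound of Kipnis and Varadhan [20]. The construction for dependent samples is a random billiard. It is related to the bouncy particle sampler [21], and to the device of confining a walk by altering a few of its steps [9].

## 3 Rao–Blackwellized Base Samples

Let $P$ be a probability measure on a Polish space $E$, and write $Pf=\int f\,dP$. After reparameterization, an MC acquisition function has the form $\alpha(x)=PA(x,\cdot)$. Let $P_N$ be the empirical measure of a sample $S=\{\epsilon^1,\dots,\epsilon^N\}$. The sample is i.i.d. from $P$ except in Section 4.2.

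A *rule* is a random finitely supported probability measure $Q$, and $|Q|$ is its number of nodes. We write $Q\preceq P_N$ if the two can be coupled so that
$$\mathbb E[P_Nf\mid Q]=Qf\quad\text{for all bounded Borel } f.$$
This holds whenever $Q=\mathbb E[P_N\mid\mathcal G]$ for a $\sigma$-field $\mathcal G$ on an extension of the probability space.

Put $\hat\alpha_Q(x)=QA(x,\cdot)$ and $Z_Q=\sup_x|\hat\alpha_Q(x)-\alpha(x)|$. Define $\hat\alpha_N$ and $Z_N$ in the same way from $P_N$. We assume that these suprema can be restricted to a fixed countable set.

**Proposition 1.** *Suppose that $Q\preceq P_N$ and that each $A(x,\cdot)$ is integrable. Then*
$$\sup\alpha\le\mathbb E\sup\hat\alpha_Q\le\mathbb E\sup\hat\alpha_N,\qquad \mathbb E\,\psi(Z_Q)\le\mathbb E\,\psi(Z_N)$$
*for every nondecreasing convex $\psi\ge0$. If $Q$ is also exact on a space $V\subset L^2(P)$, then*
$$\operatorname{Var}(Qf)\le N^{-1}\inf_{v\in V}P(f-v)^2 .$$

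This is the conditional Jensen inequality, applied in the last case to $f-v$. Thus neither the optimistic bias of SAA nor its uniform error increases. Since the weights are nonnegative, the inner maximizations of the Knowledge Gradient can still be moved outside the sum, as the one-shot formulation of [1] requires.

For example, let $P$ be standard Gaussian and let every $A(x,\cdot)$ be $\ell$-Lipschitz. Gaussian concentration [22, Theorem 5.5] and the choice $\psi(z)=e^{\lambda z}$ give
$$\mathbb P(Z_Q\ge\mathbb EZ_N+t)\le e^{-Nt^2/(2\ell^2)}.$$
Here $\mathbb EZ_N\le\ell\,\mathbb EW_1(P_N,P)\to0$, where $W_1$ is the Wasserstein distance. If $\alpha$ is continuous on a compact domain, the almost sure convergence and exponential bounds of [1, Theorems 1 and 2] follow for any sequence of such rules.

Scrambling does not provide this comparison at a similar sample size. Apply base-2 nested uniform scrambling to $n$ points in $[0,1)^s$, with $s\ge2$, and let $l=\lceil s^{-1}\log_2(2n)\rceil$. With probability $2^{-s(2^l-1)}$, the scramble fixes the first $l$ digits of every coordinate. The points then lie in a fixed set $G$ of volume at most $1/2$. If $Q\preceq P_N$, the event $Q(G)=1$ forces $P_N(G)=1$, which has probability at most $2^{-N}$. Hence $N\le2s(2n)^{1/s}$.

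## 4 The Price of Variance Reduction

### 4.1 Independent Samples

Let $\varphi:E\to\mathbb R^K$ be integrable, with $K\ge1$, and center it so that $P\varphi=0$. The letter $C$ denotes universal constants. Define
$$m=K+\sqrt{NK},\qquad \Delta(\eta)=C\big(m+\log(1/\eta)\big)\log(m/\eta).$$

**Theorem 1.** *For every $P$, $\varphi$, $N$ and $\eta\in(0,1/2]$, there is a rule $Q$ such that*

1. *$Q\preceq P_N$;*
2. *$Q\varphi=0$ almost surely;*
3. *$|Q|\le N+\Delta(\eta)$ with probability at least $1-\eta$, and $|Q|\le N(K+1)$ otherwise.*

*In particular, the choice $\eta=1/(N(K+1))$ gives*
$$\mathbb E|Q|\le N+C\big(K+\sqrt{NK}\big)\log\big(N(K+1)\big).$$
*There is also a rule $Q\preceq P_N$ that always has at most $N+\Delta(\eta)$ nodes and satisfies $Q\varphi=0$ with probability at least $1-\eta$.*

Thus any $K=o(N/\log^2N)$ functions can be integrated exactly with $(1+o(1))N$ expected nodes. The next result shows that the excess cannot be much smaller.

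**Theorem 2.** *Let $P$ be atomless, let $K\le2N$, and partition $E$ into sets $E_0,\dots,E_K$ of equal probability. Write $\operatorname{err}(Q)=\sum_k\mathbb E|Q(E_k)-P(E_k)|$. Every rule $Q\preceq P_N$ satisfies*
$$\operatorname{err}(Q)\ge\Big(1-\frac{6(\mathbb E|Q|-N)}{\sqrt{NK}}\Big)\operatorname{err}(P_N).$$

For $K>2N$, exactness on such a partition requires $K+1$ nodes. So for all $N$ and $K$, the worst-case expected price of exactness lies between $m/15$ and $Cm\log(N(K+1))$ extra nodes.

### 4.2 Dependent Samples

The framework of [1] also admits posteriors represented by Markov chains. We therefore let the sample $S$ have an arbitrary law. Let $d(S,S')$ be the number of points of $S$ that must be replaced to obtain $S'$. Define the *spread* $\sigma$ of the sample by
$$\sigma^2=\sup\{\operatorname{Var}f(S): f\text{ is measurable and 1-Lipschitz for }d\}.$$

**Theorem 3.** *Let $\Phi(S)\in\mathbb R^K$ be any statistic with mean zero and finite second moment. For every $\Delta>0$, there is a $\sigma$-field $\mathcal G$ such that $Q=\mathbb E[P_N\mid\mathcal G]$ is a rule with $\mathbb E|Q|\le N+\Delta$ and*
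$$\big|\mathbb E[\Phi\mid\mathcal G]\big|\le\frac{2\sigma\sqrt K}{\Delta}\,\big(\mathbb E|\Phi|^2\big)^{1/2}\quad\text{almost surely.}$$
*Conversely, suppose that the points of $S$ are almost surely distinct. Then there is a real centered statistic with $|\Phi|\le N$ such that every $\mathcal G$, with $Q=\mathbb E[P_N\mid\mathcal G]$, satisfies*
$$\mathbb E\big|\mathbb E[\Phi\mid\mathcal G]\big|\ge\frac{\sigma^2}{2N}-(\mathbb E|Q|-N).$$

Consider a sequence of samples with distinct points. By Theorem 3, every sequence of centered, unit-variance statistics can be driven to zero in $L^1$ with $o(N)$ expected extra nodes if and only if $\sigma=o(N)$.

For $\Phi=P_N\varphi$, the conditional expectation is the integration error $Q\varphi$. Independent samples have $\sigma^2\le N/4$ by bounded differences [22]. For square-integrable $\varphi$, reducing the root mean square error by any fixed factor therefore costs $O(\sqrt{NK})$ nodes, with no logarithm. A stationary, uniformly ergodic Markov chain has $\sigma^2\le CNt_{\rm mix}$ [23], so the corresponding cost is $O(\sqrt{NKt_{\rm mix}})$.

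## 5 Base Samples for MC Bayesian Optimization

### 5.1 A Gibbs Sampler

A *list* is a sequence of *candidates* $(\epsilon_j,z_j)_{j\ge0}$. The points $\epsilon_j$ are i.i.d. from $P$. The *penalties* are $z_0=0$ and the arrival times $z_1<z_2<\cdots$ of an independent unit-rate Poisson process. Candidate $0$ is the *head*.

A *configuration* $\omega$ consists of $N$ independent lists. At $\theta\in\mathbb R^K$, a candidate has score $\theta\cdot\varphi(\epsilon)-z$, and the highest score in each list *wins*. Put
$$F_\omega(\theta)=\sum_{i=1}^N\max_{j\ge0}\big(\theta\cdot\varphi(\epsilon_{ij})-z_{ij}\big).$$
Let $T_\theta\omega$ be obtained by replacing each penalty with the candidate's shortfall from the winning score, and sorting again.

If $\theta$ has density proportional to $e^{-F_\omega}$, the winners turn out to be exactly i.i.d. from $P$. Their $\varphi$-values sum to $\nabla F_\omega(\theta)$, which has mean zero given $\omega$. The main work is to show that few candidates have an appreciable chance of winning. Code Example 1 updates $\theta$ one coordinate at a time.

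```
omega = N independent lists
repeat M times:
    add weight 1/(N*M) to the head of every list
    draw k uniformly from {1, ..., K}
    draw t with density proportional to exp(-F_omega(t*e_k))
    omega = T_{t*e_k}(omega)
```
*Code Example 1: Constructing the rule $Q^{(M)}$.*

**Theorem 4.** *Let $\varphi_1,\dots,\varphi_K$ be centered and orthonormal in $L^2(P)$. For every $M\ge1$ and $\eta\in(0,1/2]$,*

1. *$Q^{(M)}\preceq P_N$;*
2. *$\mathbb E(Q^{(M)}\varphi_k)^2\le 2K/(NM)$ for every $k$;*
3. *$|Q^{(M)}|\le N+\Delta(\eta/M)$ with probability at least $1-\eta$.*

No burn-in or mixing assumption is needed. Each draw is from a log-concave, piecewise exponential density on the line. For bounded $\varphi$, lists can be generated on demand, since a candidate with penalty above $2\|\theta\cdot\varphi\|_\infty$ cannot win at $\theta$.

### 5.2 Convergence Rates

Let $P=\mathcal N(0,I_s)$. Suppose that $A(x,\epsilon)=a(\vartheta(x),\epsilon)$, where $\vartheta$ takes values in a bounded subset of a Euclidean space. Assume that $a(\vartheta,\cdot)$ is $\ell$-Lipschitz, that $|a(\vartheta,0)|\le\ell$, and that
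$$|a(\vartheta,\epsilon)-a(\vartheta',\epsilon)|\le\ell(1+|\epsilon|)\,|\vartheta-\vartheta'|.$$

For qEI, qNEI and qUCB with affine objectives, $\vartheta$ consists of the posterior mean and a covariance root. The root need not be continuous in $x$. For the Knowledge Gradient with an affine objective, one may take $\vartheta=x$ when the domain is compact, the prior mean and kernel are Lipschitz, and the noise variance is a positive constant.

Below, $\tilde O$ hides powers of $\log N$ and constants depending on $s$ and the stated assumptions.

**Theorem 5.** *Fix $s$. There are rules $Q\preceq P_N$, depending only on $s$ and $N$, with $\mathbb E|Q|\le N+O(N/\log N)$ and the following properties for every $A$ as above.*

1. *If each $a(\vartheta,\cdot)$ is a difference of two convex $\ell$-Lipschitz functions, then $\mathbb EZ_Q=\tilde O(N^{-1/2-3/(2s)})$.*
2. *Let $r\ge1$ be an integer. If the derivatives $\partial_\epsilon^\beta a$, $\beta\in\{0,\dots,r\}^s$, are continuous in $\epsilon$ and bounded by a fixed polynomial in $|\epsilon|$, then $\mathbb EZ_Q=\tilde O(N^{-1/2-r})$.*
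3. *Suppose that each $a(\vartheta,\cdot)$ is piecewise affine, with a uniformly bounded number of pieces on every line. Suppose that $\alpha$ has a finite nonempty set $\mathcal X^*$ of maximizers and that, for some $c>0$, all $x$ and all $x^*\in\mathcal X^*$,*
$$\max\alpha-\alpha(x)\ge c\operatorname{dist}(x,\mathcal X^*)^2,\qquad|\vartheta(x)-\vartheta(x^*)|\le\ell|x-x^*|.$$
*Then every measurable $\hat x$ with $\hat\alpha_Q(\hat x)\ge\max_{\mathcal X^*}\hat\alpha_Q$ satisfies $\mathbb E\operatorname{dist}(\hat x,\mathcal X^*)=\tilde O(N^{-1/2-1/(2s)})$.*

*For each fixed $r$, Code Example 1 with $M=N^{2r+3}$ achieves the same bounds.*

Part 1 covers all four acquisition functions above. Part 3 covers the first three when its conditions at the maximizers hold. Exponents of this kind are familiar in randomized integration [15, 24]. Here they hold uniformly in $x$, together with Proposition 1, at asymptotically the same node count as MC.

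## 6 Discussion and Outlook

High-order accuracy is compatible with every convex guarantee of MC, at a vanishing relative cost in nodes. For general samples, concentration of measure determines whether such variance reduction is possible for all statistics.

Several limitations remain. A logarithm separates our upper and lower bounds for exactness. In Theorem 1, either the node bound or exactness may fail with probability $\eta$. Theorem 3 uses optimal couplings and is not an efficient algorithm in general. The loss $\max\alpha-\alpha(\hat x)$ of an SAA maximizer is not convex in $Q$, so Proposition 1 controls it only through bounds such as $2Z_Q$. Finally, we report no experiments, and the sampler requires far more work than generating Sobol points. Its output can, however, be computed offline, because it does not depend on the surrogate model.

### Broader Impact

This work is theoretical. It may make simulation-based decisions easier to certify, and we see no risks beyond those of general-purpose optimization.

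---

## Appendix A: Auxiliary Results

We may assume that the components of $\varphi$ are linearly independent in $L^1(P)$, since redundant ones can be dropped. If none remain, take $Q=P_N$.

### A.1 Invariance

Almost surely, $z_{ij}/j\to1$ and $|\varphi(\epsilon_{ij})|/j\to0$. Hence $F=F_\omega$ is finite and convex, and is locally a maximum of finitely many affine functions. For almost every $\theta$ the winners are unique, and their $\varphi$-values sum to $\nabla F(\theta)$.

The origin is interior to the convex hull of the $\varphi$-values in each list, so $F$ grows at least linearly. For a subspace $W\subset\mathbb R^K$, let $\mu_\omega^W$ be the probability measure on $W$ with density proportional to $e^{-F}$. Write $\mu=\mu_\omega$ when $W=\mathbb R^K$. Integration by parts gives
$$\int\nabla F\,d\mu=0,\qquad\int\theta\cdot\nabla F\,d\mu=K,\qquad\int(F-\min F)\,d\mu\le K.\tag{1}$$
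The last bound follows from the first two, because $F(\theta)-F(\theta_*)\le(\theta-\theta_*)\cdot\nabla F(\theta)$ at a minimizer $\theta_*$. The definitions also give
$$T_yT_\theta=T_{\theta+y},\qquad F_{T_\theta\omega}(y)=F_\omega(\theta+y)-F_\omega(\theta).\tag{2}$$

**Lemma 1.** *If $\theta\sim\mu_\omega^W$ given $\omega$, then $(T_\theta\omega,-\theta)$ has the same law as $(\omega,\theta)$.*

*Proof.* We first show that, for fixed $\theta$ and measurable $H\ge0$,
$$\mathbb E\big[e^{-F_\omega(\theta)}H(T_\theta\omega)\big]=\mathbb EH(\omega).\tag{3}$$
By independence, it suffices to treat one list. Put $u=\theta\cdot\varphi$ and
$$\kappa(da,db,dy)=P(da)\,\delta_a(db)\,\delta_{u(a)}(dy)+P(da)P(db)\,\mathbf 1\{u(a)<y<u(b)\}\,dy.$$
The first term will describe the case in which $a$ and $b$ are the same candidate.

Let $a$ be the head, $b$ the winner at $\theta$, and $y$ the winning score. By Mecke's formula, $(a,b,y)$ has law $e^{-P(u-y)_+}\kappa$. Given this triple, the other candidates form a Poisson process of intensity $P\otimes dz$ on $\{z>(u-y)_+\}$. After applying $T_\theta$, the head is $b$, candidate $a$ has penalty $y-u(a)$, and the others form a Poisson process on $\{z>(y-u)_+\}$.

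Now take a fresh list. Call its head $b$, its winner at $-\theta$ $a$, and its winning score $-y$. This triple has law $e^{-P(y-u)_+}\kappa$, and given the triple, the list has exactly the law just described. Since $Pu=0$, we have $P(y-u)_+=y+P(u-y)_+$. This proves (3).

Let $I(\omega)=\int_We^{-F_\omega}$ and $\omega'=T_\theta\omega$, with $\theta\in W$. By (2), $1/I(\omega)=e^{-F_{\omega'}(-\theta)}/I(\omega')$. Applying (3) for each $\theta$ gives
$$\int_W\mathbb E\,\frac{e^{-F_\omega(\theta)}}{I(\omega)}H(T_\theta\omega,-\theta)\,d\theta=\int_W\mathbb E\,\frac{e^{-F_\omega(-\theta)}}{I(\omega)}H(\omega,-\theta)\,d\theta.$$
Replace $\theta$ by $-\theta$ on the right. ∎

In particular, the winners at $\theta\sim\mu_\omega^W$ are i.i.d. from $P$. Define
$$R_WH(\omega)=\int H(T_\theta\omega)\,\mu_\omega^W(d\theta).$$
This operator is self-adjoint on $L^2$ by Lemma 1 and idempotent by (2). It is therefore an orthogonal projection.

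### A.2 Counting Candidates

For a candidate $p=(i,j)$ with $j\ge1$, put $v_p=\varphi(\epsilon_{ij})-\varphi(\epsilon_{i0})$. Let
$$n^+(y)=\#\{p:z_p<y\cdot v_p\},\qquad n(y)=n^+(y)+n^+(-y).$$
Thus $n^+(y)$ counts the candidates that outscore their head at $y$.

**Lemma 2.** *There is a function $U(\omega)\ge0$ with $\mathbb Ee^U\le e^{Cm}$ such that, almost surely,*
$$n(ty)\le Ct\big(n^+(y)+F(y)_++K+U\big)\quad\text{for all } y\in\mathbb R^K,\ t\ge1,\tag{4}$$
$$\sum_ij_i\le C\Big(\frac mK\sum_iz_{ij_i}+U\Big)\quad\text{for all } j_1,\dots,j_N\ge0.\tag{5}$$

*Proof.* Condition on the heads. Then $n^+(y)$ and $n(y)$ are Poisson variables with respective means
$$\Lambda^+(y)=\sum_iP\big(y\cdot\varphi-y\cdot\varphi(\epsilon_{i0})\big)_+,\qquad\Lambda(y)=\Lambda^+(y)+\Lambda^+(-y).$$
The function $\Lambda^+$ is convex and $\Lambda$ is a norm. Since $\Lambda^+(-y)-\Lambda^+(y)=\sum_iy\cdot\varphi(\epsilon_{i0})\le F(y)$, we have $\Lambda\le2\Lambda^++F$.

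Let $\pi$ have density proportional to $e^{-\Lambda/8}$. It is symmetric, and $\int\Lambda\,d\pi=8K$. Jensen's inequality and the triangle inequality for $\Lambda$ give
$$\int g(y+\xi)\,\pi(d\xi)\le\Lambda(y)/8+\log\int e^g\,d\pi.\tag{6}$$
Define
$$U_1=\log^+\!\int e^{\Lambda^+/2-n^+}d\pi,\qquad U_2=\log^+\!\int e^{n-2\Lambda}d\pi,\qquad U_3=\int n(2\xi)\,\pi(d\xi).$$
The Poisson moment generating function gives $\mathbb Ee^{U_1}\le2$ and $\mathbb Ee^{U_2}\le2$. The variable $U_3$ is a sum over a Poisson process of terms in $[0,1]$, with mean $16K$. Hence $\mathbb Ee^{U_3}\le e^{16(e-1)K}$.

Apply (6) at $y/2$ with $g=\Lambda^+/2-n^+$. Using convexity of $\Lambda^+$ and the bound $n^+(y/2+\xi)\le n^+(y)+n(2\xi)$, we get
$$\frac{\Lambda(y)-F(y)}8\le\frac{\Lambda^+(y)}4\le n^+(y)+U_3+\frac{\Lambda(y)}{16}+U_1.$$
Therefore
$$\Lambda(y)\le16\big(n^+(y)+U_1+U_3\big)+2F(y).\tag{7}$$
Also $n(y)\le n(y+\xi)+n(y-\xi)$. Integrating and applying (6) with $g=n-2\Lambda$ gives
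$$n(y)\le5\Lambda(y)+32K+2U_2.\tag{8}$$

Finally, put $\lambda=K/(2e^2m)$ and $U_4=\sum_i\sup_{j\ge0}(j-z_{ij}/\lambda)$. Since $\mathbb P(z_{ij}<\lambda j)\le(\lambda j)^j/j!\le(e\lambda)^j$,
$$\mathbb Ee^{U_4}\le\Big(1+\sum_{j\ge1}(e^2\lambda)^j\Big)^N\le(1+K/m)^N\le e^m.$$
Take $U=(U_1+U_2+U_3+U_4)/4$. Its moment bound follows by convexity. Inequality (4) follows from (8) at $ty$ together with (7). Inequality (5) follows from the definition of $U_4$. ∎

### A.3 A Balanced Set with Few Winners

We use Borell's lemma [25]. If $\mu$ is log-concave and $G$ is a symmetric convex set with $\mu(G)=2/3$, then $\mu((tG)^c)\le2^{-t/2}$ for all $t\ge1$.

**Proposition 2.** *For $\eta\in(0,1/2]$, one can generate from $\omega$ and independent randomness a compact, possibly empty set $D\subset\mathbb R^K$ such that*

1. *$\int_D\nabla F\,d\mu=0$;*
2. *at most $N+\Delta(\eta)$ candidates win somewhere in $D$;*
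3. *$\mathbb E\,\mu(D^c)\le\eta$.*

*Proof.* **Choosing a center.** Given $\omega$, draw $\theta',\theta''$ independently from $\mu$. Put $\omega'=T_{\theta'}\omega$, $\omega''=T_{\theta''}\omega$ and $y=\theta''-\theta'$. Each of $\omega'$ and $\omega''$ has the law of $\omega$.

Let $j_i$ be the position in $\omega''$ of the $i$th head of $\omega'$. Then $n^+_{\omega'}(y)=\sum_ij_i$. The penalties of these candidates in $\omega''$ sum to
$$b=F(\theta'')-F(\theta')-y\cdot\nabla F(\theta'),$$
and $\mathbb E[b\mid\omega]=K$ by (1). Apply (4) to $\omega'$ and (5) to $\omega''$. For all $t\ge1$ we obtain $n_{\omega'}(ty)\le tH$, where
$$H=C\Big(\frac mK\,b+\big(F(\theta'')-F(\theta')\big)_++K+U(\omega')+U(\omega'')\Big).$$
By (1),
$$\mathbb E[H\mid\omega]\le Y:=C\big(m+R_{\mathbb R^K}U(\omega)\big).$$
Jensen's inequality and Lemma 1 give $\mathbb E\exp(R_{\mathbb R^K}U)\le e^{Cm}$. Hence $Y\le Y_0:=C(m+\log(1/\eta))$ with probability at least $1-\eta/2$. If this fails, set $D=\emptyset$.

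Otherwise, the set of $\theta'$ with $\mathbb E[H\mid\omega,\theta']\le2Y_0$ has $\mu$-measure at least $1/2$. Draw $\theta^\circ$ from $\mu$ conditioned on this set. For the rest of the proof, translate $\theta^\circ$ to the origin and compute $z_p$, $v_p$ and $n$ in $T_{\theta^\circ}\omega$. Then
$$\int n(t\theta)\,\mu(d\theta)\le2tY_0\qquad(t\ge1).$$

**Excluding distant candidates.** Let $\sigma_p$ be the $2/3$-quantile of $|\theta\cdot v_p|$ under $\mu$. Put $\rho_p=z_p/\sigma_p$, with $\rho_p=\infty$ if $v_p=0$. A candidate with $\rho_p\le t$ is counted by $n(t\theta)$ with probability at least $1/3$. Thus
$$\#\{p:\rho_p\le t\}\le6tY_0\qquad(t\ge1).\tag{9}$$
For $L\ge4$, define the symmetric convex set
$$B=\{\theta:|\theta\cdot v_p|\le z_p/4\text{ whenever }\rho_p>L\}.$$
Only finitely many candidates are omitted from this definition, and the remaining $v_p$ span $\mathbb R^K$. So $B$ is compact. Borell's lemma and (9) give
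$$\mu(B^c)\le\sum_{p:\rho_p>L}2^{-\rho_p/8}\le\sum_{k\ge0}6Y_0(L+k+1)2^{-(L+k)/8}\le CY_0L\,2^{-L/8}.$$
Choose $L=C\log(m/\eta)$ so that this is at most $\eta/2$.

**Balancing.** The function
$$a\mapsto\int_Be^{-F(\theta+a)}\,d\theta$$
is continuous and tends to zero at infinity. Let $a$ be its lexicographically least maximizer, and set $D=B+a$. Since $F$ is locally Lipschitz, we may differentiate under the integral. The vanishing of the gradient at $a$ is property 1.

By maximality, $\mu(D)\ge\mu(B)\ge1-\eta/2$. Together with the probability that $D$ is empty, this proves property 3.

Both $D$ and $B$ have mass above $1/2$, so they intersect. Hence $a\in2B$ and $D\subset3B$. On $3B$, a candidate with $\rho_p>L$ has $\theta\cdot v_p\le3z_p/4<z_p$, so it cannot win. By (9), at most $N+6LY_0$ candidates remain, which proves property 2. ∎

## Appendix B: Proofs of the Theorems

**Proof of Theorem 1.** Generate $\omega$ and $D$, and then draw $\theta\sim\mu_\omega$. By Lemma 1, the winners form an i.i.d. sample. Let $P_N$ be its empirical measure. We take $Q=\mathbb E[P_N\mid\mathcal G]$, where $\mathcal G$ records $\omega$, $D$, whether $\theta\in D$, and a further label when $\theta\notin D$.

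On $\{\theta\in D\}$, Proposition 2 gives $Q\varphi=0$ and $|Q|\le N+\Delta(\eta)$. This event has probability at least $1-\eta$. If the further label is $\theta$ itself, then $Q=P_N$ off this event. That proves the last assertion of the theorem.

For almost sure exactness, we choose the label differently. Condition on $\omega$, $D$ and $\theta\notin D$. The vector $J$ of winning indices has a law $\lambda$ on a countable set. By (1) and Proposition 2, the vector $\Phi(J)=\sum_i\varphi(\epsilon_{iJ_i})$ is integrable with mean zero under $\lambda$.

Call a set of index vectors a *circuit* if it is minimal among the sets whose $\Phi$-values have the origin in their convex hull. By Carathéodory's theorem, a circuit has at most $K+1$ elements. It carries a unique probability measure under which $\Phi$ has mean zero.

Enumerate the circuits. For each in turn, subtract from what remains of $\lambda$ the largest possible multiple of its measure. The limiting remainder still integrates $\Phi$ to zero, and its support contains no circuit. The mean of an integrable random vector lies in the convex hull of any set that carries it, so the remainder vanishes.

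This expresses $\lambda$ measurably as a mixture of circuit measures. Let the label be the mixture component, drawn from its conditional law given $J$. Then $Q\varphi=0$ and $|Q|\le N(K+1)$ on $\{\theta\notin D\}$.

For $\eta=1/(N(K+1))$, that event contributes at most one node in expectation. Moreover, $\log(1/\eta)\le Cm$ and $\log(m/\eta)\le C\log(N(K+1))$. This gives the bound on $\mathbb E|Q|$. ∎

**Proof of Theorem 2.** Work in the coupling that defines $Q\preceq P_N$. Every sample point is almost surely a node of $Q$. The sample points are distinct, so each node has weight at most $1/N$. Therefore
$$\sum_k|Q(E_k)-P_N(E_k)|\le2(|Q|-N)/N.$$

Let $X=N(P_N(E_k)-P(E_k))$. This centered binomial variable has variance $\tau^2=NK/(K+1)^2\ge2/9$, and $\mathbb EX^4\le3\tau^4+\tau^2\le9\tau^4$. Hölder's inequality gives $\mathbb E|X|\ge\tau/3$. Hence $\operatorname{err}(P_N)\ge\sqrt{NK}/(3N)$, and the triangle inequality completes the proof. ∎

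**Proof of Theorem 3.** Identify samples with their empirical measures. These form a Polish space, on which $d$ is a bounded lower semicontinuous metric. Let $\nu$ be the law of $S$ and put $v^2=\mathbb E|\Phi|^2$. For the first assertion we may assume that $\sigma v>0$.

For a unit vector $u$, the measures $\nu_u^\pm=(u\cdot\Phi)_\pm\,\nu$ have equal mass. Kantorovich–Rubinstein duality [26, Theorem 1.14] identifies the least transport cost between them with the largest difference of integrals of a 1-Lipschitz function. It thus gives a coupling $\gamma_u$ with
$$\int d(S,S')\,\gamma_u(dS,dS')=\sup_{f\ \text{1-Lipschitz}}\operatorname{Cov}(f,u\cdot\Phi)\le\sigma\big(\mathbb E(u\cdot\Phi)^2\big)^{1/2}.\tag{10}$$
By measurable selection, we may take $\gamma_u$ measurable in $u$ outside a null set.

Let a particle move in the unit ball of $\mathbb R^K$ with velocity $\Phi(S)$. When it reaches a boundary point $u$, replace $S$ by a draw from $\gamma_u(\cdot\mid S)$. The new velocity points inward.

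Write $du$ for the uniform probability measure on the sphere. Flight along a chord maps the measure $K\,du\,\nu_u^-(dS)$ to $K\,du\,\nu_u^+(dS)$, because it reflects $u$ in the hyperplane orthogonal to $\Phi(S)$. Replacement maps the second measure back to the first. The successive chords therefore form a Markov chain with a finite invariant measure.

Take the two-sided version of this chain under that measure, and choose a time origin by Lebesgue measure during the flight along chord $0$. This is the usual suspension construction. It is invariant under time shifts, and Poincaré recurrence rules out an accumulation of collisions.

The ratio of the surface area of the ball to its volume is $K$. Decomposing the ball into parallel chords shows that, at any fixed time, position and sample have the product of the uniform law on the ball and $\nu$ restricted to $\{\Phi\ne0\}$. Add constant paths for the samples with $\Phi=0$. We obtain a stationary process $(X_t,S_t)$ with $S_t\sim\nu$.

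Collisions occur with intensity $K\,du\,\gamma_u\,dt$. By (10), the expected number of points replaced during $[0,T]$ is at most
$$TK\sigma\Big(\int\mathbb E(u\cdot\Phi)^2\,du\Big)^{1/2}=T\sigma v\sqrt K.$$
Take $T=\Delta/(\sigma v\sqrt K)$. Let $\mathcal G$ be generated by the path, and evaluate the sample at an independent uniform time in $[0,T]$. Then $\mathbb E|Q|\le N+\Delta$, and
$$\big|\mathbb E[\Phi\mid\mathcal G]\big|=\Big|\frac1T\int_0^T\Phi(S_t)\,dt\Big|=\frac{|X_T-X_0|}T\le\frac2T.$$

For the converse, choose a centered 1-Lipschitz $\Phi$ with variance at least $\sigma^2/2$. Then $|\Phi|\le N$, so $\mathbb E|\Phi|\ge\sigma^2/(2N)$. Given $\mathcal G$, the sample is an $N$-element subset of the nodes of $Q$. Any two such subsets are within distance $|Q|-N$. Hence $|\Phi-\mathbb E[\Phi\mid\mathcal G]|\le|Q|-N$, and the claim follows. ∎

**Proof of Theorem 4.** Let $\omega_0,\dots,\omega_{M-1}$ be the successive configurations. By Lemma 1 they all have the same law. The heads at an independent uniform time are therefore i.i.d., and $Q^{(M)}$ is their conditional mean measure given the path. This proves part 1.

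Let $R_k$ be the projection $R_W$ for the $k$th coordinate axis. The transition operator is $R=K^{-1}\sum_kR_k$, so $0\le R\le I$. Put $g(\omega)=N^{-1}\sum_i\varphi_k(\epsilon_{i0})$. Then $\|g\|^2=1/N$, and one-dimensional integration by parts gives $R_kg=0$. With $h=\sum_{t<M}R^tg$,
$$\langle g,h\rangle^2=\langle g,(I-R_k)h\rangle^2\le\|g\|^2\langle h,(I-R_k)h\rangle\le K\|g\|^2\langle h,(I-R)h\rangle.$$
Since $\langle h,(I-R)h\rangle=\langle h,g-R^Mg\rangle\le\langle h,g\rangle$, we get $\langle g,h\rangle\le K/N$. By stationarity,
$$\mathbb E(Q^{(M)}\varphi_k)^2=M^{-2}\sum_{t,t'<M}\langle g,R^{|t-t'|}g\rangle\le\frac2M\langle g,h\rangle.$$
This proves part 2.

Write $\omega_t=T_{\theta_t}\omega_0$. Given the whole path, draw $\theta'\sim\mu_{\omega_0}$, and put $\omega'=T_{\theta'}\omega_0$. By (2), the pair $(\omega_t,\theta'-\theta_t)$ has the law of $(\omega,\theta)$ with $\theta\sim\mu_\omega$. By Lemma 1, so does $(\omega',\theta_t-\theta')$.

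Apply Proposition 2 to $\omega'$ with parameter $\eta/M$. With probability at least $1-\eta$, all $M$ vectors $\theta_t-\theta'$ lie in $D$. The heads of $\omega_t$ are the winners of $\omega'$ at $\theta_t-\theta'$, so part 3 follows. ∎

**Proof of Theorem 5.** We may take $N$ large. Here $\lesssim$ has the same meaning as $\tilde O$.

*The rule.* Put $R=\log N$ and $H=N/(\log N)^{s+3}$. Let $V$ consist of the real trigonometric polynomials of period $4R$ in each coordinate whose integer frequencies satisfy $\prod_i\max(1,|k_i|)\le H$. Then
$$\dim V=O(H\log^{s-1}H)=O(N/\log^4N).$$
Apply Theorem 1 to a basis of the centered functions in $V$. This gives the stated node count.

*A uniform bound.* Fix a smooth cutoff that equals one on $[-1,1]^s$ and is supported in $(-2,2)^s$. Let $\tilde f$ be the periodic extension of $f$ multiplied by this cutoff at scale $R$. Norms of periodic functions refer to Lebesgue measure on one period.

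Let $\mathcal A$ be a class that is bounded in the norm $\sup_\epsilon|f(\epsilon)|/(1+|\epsilon|)$, uniformly in $N$. Suppose that it has an $N^{-\gamma}$-net of size $N^{O(1)}$ in this norm for each fixed $\gamma$. Let $\delta$ be a fixed negative power of $N$, and suppose that every $f\in\mathcal A$ has some $v\in V$ with
$$\|\tilde f-v\|_2\lesssim\delta,\qquad\|\tilde f-v\|_\infty\lesssim\delta\sqrt N.\tag{11}$$
We claim that
$$\mathbb E\sup_{f\in\mathcal A}|(Q-P)f|\lesssim\delta/\sqrt N.\tag{12}$$

Since $Q\ge0$ and $\mathbb EQ=P$, passing to the net costs $O(N^{-\gamma})$. Replacing $f$ by $\tilde f$ costs less than any power of $N$, by the Gaussian tail bound. By exactness and Jensen's inequality, it remains to bound the expected maximum of $|(P_N-P)(\tilde f-v)|$ over the net. The periodized Gaussian density is bounded, so $P(\tilde f-v)^2\lesssim\delta^2$. Bernstein's inequality and a union bound now give (12).

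The class $\{A(x,\cdot)\}$ has the required nets, by the Lipschitz dependence on $\vartheta$. It remains to check (11).

Let $J$ be a product of Jackson kernels of degree at most $H^{1/s}$ in each coordinate, and put $h=N^{-1/s}$. The kernel is nonnegative and even, has integral one, and satisfies $\int|y|^2J(y)\,dy\lesssim h^2$. Convolution with $J$ maps into $V$.

*Part 1.* The Hessian of a convex function is a positive semidefinite matrix-valued measure. By the divergence theorem, its trace on a cube is bounded by the Lipschitz constant times the surface area. So the Hessian of $\tilde f$ has total variation $\lesssim1$.

The symmetric second difference of $\tilde f$ with step $y$ therefore has $L^1$ norm $\lesssim|y|^2$. Its supremum norm is $\lesssim|y|$, so its $L^2$ norm is $\lesssim|y|^{3/2}$. Hence $v=J*\tilde f$ has $L^2$ error $\lesssim h^{3/2}$ and uniform error $\lesssim h$. Since $h\ge1/N$, (11) holds with $\delta=h^{3/2}$.

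*Part 2.* By Parseval's identity, the Fourier coefficients $c_k$ of $\tilde f$ satisfy
$$\sum_k|c_k|^2\prod_i\max(1,|k_i|)^{2r}\lesssim1.$$
Fourier truncation to $V$ has $L^2$ error $\lesssim H^{-r}$. By Cauchy–Schwarz, its uniform error is $\lesssim H^{1/2-r}$. Thus (11) holds with $\delta=N^{-r}$.

*Part 3.* Take the class of functions
$$f=\frac{A(x,\cdot)-A(x^*,\cdot)}{|\vartheta(x)-\vartheta(x^*)|+N^{-2}},\qquad x^*\in\mathcal X^*.$$
It is bounded in the weighted norm, and it has the required nets because it is $O(N^2)$-Lipschitz in $\vartheta(x)$.

Each $f$ has boundedly many affine pieces on every line. Hence $\tilde f$ has supremum $\lesssim1$, and variation $\lesssim1$ over one period of each coordinate line. Its first difference with step $y$ then has $L^1$ norm $\lesssim|y|$ and $L^2$ norm $\lesssim|y|^{1/2}$. So $v=J*\tilde f$ satisfies (11) with $\delta=h^{1/2}$.

Let $Y$ be the supremum in (12). Let $x^*$ be a point of $\mathcal X^*$ nearest to $\hat x$, and put $t=|\hat x-x^*|$. Then
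$$ct^2\le\alpha(x^*)-\alpha(\hat x)\le(Q-P)\big(A(\hat x,\cdot)-A(x^*,\cdot)\big)\le Y(\ell t+N^{-2}).$$
Therefore $t\le N^{-2}+(\ell+1)Y/c$, which proves part 3.

*The Gibbs rule.* Use an orthonormal basis of the centered functions in $V$. Theorem 4 with $\eta=1/(NM)$, together with the sure bound $|Q^{(M)}|\le NM$, gives the node count.

The proof of (12) acquires one further term, the supremum of $|(Q^{(M)}-P)v|$ over the approximants $v$. These have $L^2(P)$ norm $\lesssim1$. By Cauchy–Schwarz and Theorem 4, the expectation of this term is $\lesssim K/\sqrt{NM}\le N^{-r-1}$. This is within all three bounds. ∎
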